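\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of the turnpike theorem for the mean-field game of corruption and botnet defense}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov and Malafeyev proved a turnpike theorem for a discounted mean-field game with $2d$ states,
assuming weak interaction and inequalities on the rates, running costs and terminal costs that favor one strategy.
We derive their theorem from one variation-of-constants identity, used twice, and from scalar differential equations.
Under the same assumptions, the argument also gives explicit smallness thresholds, exponential rates,
and uniqueness among all solutions of the game.
\end{abstract}

\section{Introduction}

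Kolokoltsov and Malafeyev \cite{KM} introduced a mean-field game (MFG) in which every agent holds one of $d$ strategies
and is in one of two conditions, $S$ or $I$. An agent may be a computer, susceptible or infected, whose owner selects
a defense system. It may also be an official, of senior or initial rank, who selects a level of corruption.
Their main result, Theorem 4.1 of \cite{KM}, concerns weak interaction and data that favor a strategy $i$.
It says that the rule ``always move to $i$'' solves the time-dependent game from every initial distribution,
and that over a long horizon the solution spends most of its time near the stationary one.

In \cite{KM} the optimality of this rule is treated as the invariance of a cone. Bony's criterion is checked on two
families of faces, with a separate estimate for each family. The turnpike property is then argued in outline from the
spectrum of the linearized kinetic equation, a passage from local to global stability for weak interaction,
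and a further stability argument for the costs. The stationary solution is taken from an earlier proposition,
proved by expansions in a large switching rate.

We use instead one identity, which expresses the difference between the cost of the rule and any trial function
through the defect of the trial function. The first trial function is the cost that an agent would have if
it already held strategy $i$. All switching terms vanish on it and its defect is nonnegative, so the rule is optimal.
The second is the stationary cost. Its defect decays exponentially, which gives the turnpike estimate.
The decay comes from factoring one quadratic polynomial. No invariance criterion, boundary analysis,
linearization or asymptotic expansion is needed, and no result of \cite{KM} is assumed.

Section \ref{secmodel} recalls the game, Section \ref{secstat} finds the attracting distribution,
and Section \ref{secmain} proves the theorem.

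Some comments on sources are due. Our numbering and comparisons refer to the arXiv text of \cite{KM};
we have not consulted its journal version or the later monograph \cite{KMbook}.
From \cite{KM} we keep the plan of freezing the control, the quadratic equation for the fixed point,
and the scalar equation \eqref{eqD} with its upper bound. The expressions \eqref{eqdefect} also occur there,
in the sufficient conditions on the faces of the cone.

Identity \eqref{eqid} is the classical formula of Duhamel, or of Dynkin. Its use for comparing policies goes back
to Howard's policy improvement \cite{How}. In discrete time it underlies the performance difference lemma \cite{KL}
and potential-based reward shaping \cite{NHR}. What we add is the observation that, with the two trial functions above,
it settles both halves of the theorem.

The smaller models that preceded \cite{KM} are in \cite{KM15} and \cite{KB}, and a version with more levels of hierarchy
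is studied in \cite{KK}. For the long-time behavior of finite-state games under monotonicity assumptions see \cite{GMS},
and for turnpike results with diffusion see \cite{CP}, \cite{CB}.

\section{The model}
\label{secmodel}

The states are the pairs $j\sigma$ with $j\in\{1,\dots,d\}$ and $\sigma\in\{I,S\}$.
A distribution $x=(x_{j\sigma})$ is a probability row vector, functions of the state are column vectors,
and $\|\cdot\|$ is the maximum norm. An agent passes from $jI$ to $jS$ at rate $q^j_+$, and from $jS$ to $jI$ at rate
\[
r_j(x)=q^j_-+\sum_k\beta_{kj}x_{kI}.
\]
All $q^j_\pm$ and $\beta_{kj}$ are nonnegative. With $\beta=\max_{k,j}\beta_{kj}$ we have
$q^j_-\le r_j(x)\le q^j_-+\beta$.

A control $u$ assigns to each state a desired strategy, which is adopted at rate $\lambda>0$.
Thus the generator of one agent is the matrix $L^u_x$ given by
\begin{equation}
\label{eqgen}
\begin{aligned}
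(L^u_xf)(jI)&=\lambda\,[f(u(jI)\,I)-f(jI)]+q^j_+\,[f(jS)-f(jI)],\\
(L^u_xf)(jS)&=\lambda\,[f(u(jS)\,S)-f(jS)]+r_j(x)\,[f(jI)-f(jS)].
\end{aligned}
\end{equation}
The running cost is $w(j\sigma)=w^j_\sigma$, where $w^j_S<w^j_I$, and the discount rate is $\delta>0$.

Given $x(t)$ and $g_T$, a solution of the \emph{discounted MFG consistency problem} on $[t,T]$ consists of an
absolutely continuous curve of distributions $x(s)$, a measurable control $u_s$ and costs $g_s$ such that
\begin{gather}
\dot x=x\,L^{u_s}_{x}, \label{eqkin}\\
\dot g+\min_u L^u_{x(s)}\,g+w=\delta g, \label{eqHJB}
\end{gather}
and $u_s$ attains the minimum, which is taken coordinatewise. These are the kinetic equation (1) and the
Hamilton--Jacobi--Bellman equation (3) of \cite{KM}. A solution is \emph{stationary} if $x,u,g$ do not depend on time.
Equation \eqref{eqHJB} is Lipschitz in $g$, so the curve $x(\cdot)$ and the value $g_T$ determine $g$.

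Fix a strategy $i$. Let $\hat u^i$ be the control identically equal to $i$, and write $L_x=L_x^{\hat u^i}$.
By \eqref{eqgen}, $\hat u^i$ attains the minimum in \eqref{eqHJB} exactly when
\begin{equation}
\label{eqorder}
g(i\sigma)\le g(j\sigma)\qquad\text{for all } j\ne i,\ \sigma\in\{I,S\},
\end{equation}
and it is the only minimizer when these inequalities are strict.
We assume throughout that $q^i_->0$. This is implicit in \cite{KM}, and for $d\ge2$ it also follows from
hypothesis (44) of the theorem there.

We recall the transition matrices of a finite Markov chain. Let $A_\tau$ be a continuous family of matrices
with nonnegative off-diagonal entries and zero row sums. Then the solution of
\begin{equation}
\label{eqP}
\partial_\tau P_{s,\tau}=P_{s,\tau}A_\tau,\qquad P_{s,s}=\mathrm{Id},\qquad \tau\ge s,
\end{equation}
is a stochastic matrix. Indeed, its row sums are constant, and $e^{c(\tau-s)}P_{s,\tau}$ solves the same equation with
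$A_\tau+c\,\mathrm{Id}$, which is entrywise nonnegative on a bounded interval if $c$ is large.

\begin{remark}
\label{remflow}
The equation $\dot x=xL_x$ has a unique forward solution from each initial distribution, and this solution
consists of distributions. To see this, replace $x_{kI}$ by $|x_{kI}|$ in $r_j$. The equation remains locally Lipschitz,
and a local solution satisfies $x(s)=x(t)P_{t,s}$ with $A_\tau=L_{x(\tau)}$. Hence it remains a probability vector,
exists for all $s\ge t$ and solves the original equation.
\end{remark}

Below, $C$ denotes constants that depend only on $d,\lambda,\delta,q^j_\pm,\beta_{kj},w$.

\section{Stationary MFG problem}
\label{secstat}

Let $\dot x=xL_x$, and put $y=x_{iI}$ and $m=\sum_{j\ne i}(x_{jI}+x_{jS})$. Since $x_{iS}=1-y-m$, we have
\[
\dot m=-\lambda m,\qquad \dot y=F(y)+\rho,
\]
where
\[
F(y)=(1-y)(q^i_-+\beta_{ii}y)-q^i_+y,\qquad
\rho=\sum_{k\ne i}(\lambda+\beta_{ki}x_{iS})x_{kI}-(q^i_-+\beta_{ii}y)m.
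\]
In particular $|\rho(s)|\le Cm(s)\le Ce^{-\lambda(s-t)}$.
As $F(0)>0\ge F(1)$, there is a root $y^*\in(0,1]$ of $F$, and
\[
F(y)=-\Big(\frac{q^i_-}{y^*}+\beta_{ii}y\Big)(y-y^*),
\]
because the two sides have the same coefficient of $y^2$ and agree at $0$ and at $y^*$.
The first bracket is at least $q^i_-$. Variation of constants for $y-y^*$ therefore gives,
with $\gamma=\min(\lambda,q^i_-/2)$,
\[
|y(s)-y^*|\le e^{-q^i_-(s-t)}+C\int_t^s e^{-q^i_-(s-\tau)}e^{-\lambda(\tau-t)}\,d\tau\le Ce^{-\gamma(s-t)}.
\]
Let $x^*$ be the distribution with mass $y^*$ at $iI$ and mass $1-y^*$ at $iS$. Then $x^*L_{x^*}=0$
and $\|x-x^*\|\le|y-y^*|+m$. This establishes the next statement, in which $\beta$ need not be small.

\begin{prop}
\label{propx}
If $q^i_->0$, then every curve of distributions solving $\dot x=xL_x$ satisfies
\begin{equation}
\label{eqx}
\|x(s)-x^*\|\le Ce^{-\gamma(s-t)},\qquad s\ge t.
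\end{equation}
In particular, $x^*$ is the only fixed distribution.
\end{prop}

The matrix $\delta\,\mathrm{Id}-L_{x^*}$ is strictly diagonally dominant, so there is a unique $g^*$ with
\begin{equation}
\label{eqgstar}
L_{x^*}g^*+w=\delta g^*.
\end{equation}
Any stationary solution with control $\hat u^i$, and in particular that of Proposition 3.2 in \cite{KM},
must therefore be $(x^*,\hat u^i,g^*)$.

\section{Main result}
\label{secmain}

Let $x(s)$ be any continuous curve of distributions on $[t,T]$, and let $g$ solve the linear equation
\begin{equation}
\label{eqlin}
\dot g+L_{x(s)}g+w=\delta g
\end{equation}
with terminal value $g_T$. For a continuously differentiable trial function $h_s$, define its \emph{defect} by
\[
R=\dot h+L_{x(s)}h+w-\delta h.
\]
Take $A_\tau=L_{x(\tau)}$ in \eqref{eqP}. The derivative of $e^{-\delta(\tau-s)}P_{s,\tau}(g_\tau-h_\tau)$
in $\tau$ is $-e^{-\delta(\tau-s)}P_{s,\tau}R_\tau$, and hence
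\begin{equation}
\label{eqid}
g_s-h_s=e^{-\delta(T-s)}P_{s,T}(g_T-h_T)+\int_s^Te^{-\delta(\tau-s)}P_{s,\tau}R_\tau\,d\tau .
\end{equation}
A stochastic matrix preserves nonnegativity and does not increase $\|\cdot\|$.
These two properties will give the two parts of the theorem. Put
\[
D_0=\frac{w^i_I-w^i_S}{q^i_++q^i_-+\delta}>0.
\]

\begin{theorem}
\label{thmain}
Let $\lambda,\delta,q^i_->0$, and suppose that for all $j\ne i$
\begin{gather}
w^j_I-w^i_I>(q^j_+-q^i_+)D_0,\qquad w^j_S-w^i_S>(q^i_--q^j_-+\beta)D_0, \label{eqA}\\
q^j_+\ge q^i_+,\qquad q^i_-\ge q^j_-. \label{eqB}
\end{gather}
Let $T>t$, let $x(t)$ be any distribution, and let $g_T$ satisfy \eqref{eqorder} and
\[
0\le g_T(iI)-g_T(iS)\le D_0 .
\]

(a) The discounted MFG consistency problem has a solution with $u_s=\hat u^i$ for all $s\in[t,T]$.
It has no other solution, apart from the choice of control at the single instant $T$.

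(b) This solution satisfies, for $t\le s\le T$,
\begin{equation}
\label{eqturn}
\begin{aligned}
\|x(s)-x^*\|&\le Ce^{-\gamma(s-t)},\\
\|g_s-g^*\|&\le Ce^{-\gamma(s-t)}+e^{-\delta(T-s)}\|g_T-g^*\|,
\end{aligned}
\end{equation}
where $\gamma=\min(\lambda,q^i_-/2)$ and $C$ does not depend on $t$, $T$, $x(t)$ or $g_T$.
The triple $(x^*,\hat u^i,g^*)$ is a stationary solution.
\end{theorem}

\begin{remark}
This contains Theorem 4.1 of \cite{KM}. At $\beta=0$, condition \eqref{eqA} is their condition (43).
Being strict, it persists for all $\beta$ below a positive threshold that does not depend on $\lambda$.
Condition \eqref{eqB} is the non-strict form of their (44). Their requirement that $g_T(iI)-g_T(iS)$ be small
becomes the bound $D_0$, and their assumption $g_T(jI)\ge g_T(jS)$ is not needed for $j\ne i$.
By \eqref{eqturn}, $x(s)$ is within any prescribed distance of $x^*$ after an initial period,
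and $g_s$ is within that distance of $g^*$ outside an initial and a final period.
The lengths of these periods do not depend on $T-t$.
\end{remark}

\begin{proof}
(a) Let $x(s)$ be an arbitrary continuous curve of distributions, let $g$ solve \eqref{eqlin},
and put $D(s)=g_s(iI)-g_s(iS)$. The rows $iI$ and $iS$ of \eqref{eqlin} give
\begin{equation}
\label{eqD}
-\dot D=w^i_I-w^i_S-\big(q^i_++r_i(x(s))+\delta\big)D.
\end{equation}
The right side of this scalar linear equation is positive at $D=0$ and nonpositive at $D=D_0$.
Since $D(T)\in[0,D_0]$, it follows that $D(s)\in[0,D_0]$ for all $s\in[t,T]$.

Choose the trial function $h_s(j\sigma)=g_s(i\sigma)$. It does not depend on $j$, so the terms with $\lambda$
in \eqref{eqgen} vanish on it. Subtracting the row $i\sigma$ of \eqref{eqlin} from the definition of $R(j\sigma)$, we get
\begin{equation}
\label{eqdefect}
R(jI)=w^j_I-w^i_I-(q^j_+-q^i_+)D,\qquad
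R(jS)=w^j_S-w^i_S-(r_i-r_j)D.
\end{equation}
These vanish for $j=i$. For $j\ne i$ they are positive by \eqref{eqA} and \eqref{eqB},
because $0\le D\le D_0$ and $r_i-r_j\le q^i_--q^j_-+\beta$. Also $g_T-h_T\ge0$ by assumption.
Thus both terms in \eqref{eqid} are nonnegative. The integrand is continuous, nonnegative and equal to $R_s$ at $\tau=s$, so
\[
g_s(j\sigma)>g_s(i\sigma)\qquad\text{for } j\ne i,\ s<T.
\]
Consequently $g$ is the solution of \eqref{eqHJB}, the control $\hat u^i$ is a minimizer on $[t,T]$,
and it is the only minimizer for $s<T$.

The curve $x(\cdot)$ was arbitrary. Hence the solutions of the consistency problem are obtained precisely by
solving $\dot x=xL_x$ and then \eqref{eqlin}. Each of these has exactly one solution (see Remark \ref{remflow}).

(b) The first estimate is \eqref{eqx}. For the second, choose $h_s=g^*$. By \eqref{eqgstar} its defect is
$R_\tau=(L_{x(\tau)}-L_{x^*})g^*$. Since $L_x$ is affine in $x$, \eqref{eqx} gives $\|R_\tau\|\le Ce^{-\gamma(\tau-t)}$.
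Now \eqref{eqid} yields
\[
\|g_s-g^*\|\le e^{-\delta(T-s)}\|g_T-g^*\|+C\int_s^\infty e^{-\gamma(\tau-t)}\,d\tau,
\]
which proves \eqref{eqturn}.

Finally, take $g_T=0$ and $t=-T$, and let $T\to\infty$. The costs at time $0$ satisfy \eqref{eqorder} by (a)
and tend to $g^*$ by \eqref{eqturn}. So $g^*$ satisfies \eqref{eqorder}, and $(x^*,\hat u^i,g^*)$ is a stationary solution.
\end{proof}

\begin{remark}
Remark 3(ii) of \cite{KM} suggests that the ordering of the rates might be removable.
Condition \eqref{eqB} can be replaced by $w^j_\sigma>w^i_\sigma$ for all $j\ne i$ and both $\sigma$,
which is weaker in the presence of \eqref{eqA}. Indeed, the inequalities \eqref{eqA} then hold with $0$ in place of $D_0$,
hence with any $D\in[0,D_0]$, and this is all that the proof uses.

It cannot simply be deleted. Take $d=2$, $i=1$, $\delta=1$, $\beta<1/2$ and
\[
(q^1_+,q^1_-,w^1_I,w^1_S)=(2,1,8,0),\qquad (q^2_+,q^2_-,w^2_I,w^2_S)=(1,1,7,1).
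\]
Then $D_0=2$ and \eqref{eqA} holds. For $g_T=0$, equation \eqref{eqHJB} gives $g_s=(T-s)w+o(T-s)$.
So $g_s(2I)<g_s(1I)$ just before $T$, and $\hat u^1$ is not optimal there.
\end{remark}

\end{document}
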